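\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib,enumitem,parskip,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MV}{\widehat\theta_{\mathrm{MV}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{On the Optimal Confidence of Heavy-tailed Incomplete U-Statistics over Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

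\begin{abstract}
An incomplete U-Statistic evaluates a kernel on a selected family of data tuples, called the design. For heavy-tailed pairwise kernels, \citet{hl} recently proved an $O(n^{-1/2})$ deviation bound for the median of incomplete U-Statistics (MoIU) under three uniform sampling schemes. In this work, we determine the best confidence attainable by any estimator on any given design. We allow every family of $m$-tuples of independent data, tuple-dependent kernels, and arbitrary bounds on their conditional moments of order $p\in(1,2]$. At every accuracy $\eps$, the minimax failure probability is $\exp(-\kappa(\eps))$, where $\kappa$ is the value of an explicit covering problem. This holds up to factors in $\eps$ and in the exponent that depend only on $m$ and $p$. The proof combines a packing--covering duality, obtained from a fixed point, with a multilinear version of the majority vote. We then extend the characterization to adversarially corrupted data. As an application, we show that a sampling graph supports sub-Gaussian estimation of degenerate kernels at accuracy $\eps$ if and only if a constant fraction of its edges forms a graph of spectral radius $O(1/\eps)$. Finally, we show that no tuning of MoIU attains the optimum: its failure probability can be of order $1/n$ where $\exp(-c\sqrt n)$ is possible.
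\end{abstract}

\section{Introduction}
The median-of-means estimator splits $n$ i.i.d. observations into about $\log(1/\delta)$ blocks and reports the median of the block averages. If the variance $\sigma^2$ is finite, its error is $O(\sigma\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$, and this order cannot be improved \citep{dllo}. For i.i.d. data, the confidence that a sample supports is therefore determined by its size.

Kernel values behave differently. Suppose that $h(X_i,X_j)$ is evaluated on a family $G$ of pairs in order to estimate $\theta=\E h(X_1,X_2)$. Values that share an index are dependent, and neither $n$ nor $|G|$ tells us how much information they hold. \citet{jl} and \citet{lcb} analyzed medians of complete U-Statistics computed on blocks of data. The latter work also proposed the cheaper estimator $\widehat\theta_{\mathrm{MoIU}}$, the median of $K$ averages, each over $M$ uniformly sampled pairs. Its analysis remained open until the following result.

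\begin{theorem}[cf. \citealp{hl}, Theorem 3.1]\label{thm:hl}
Let $\sigma^2(h)=\mathrm{Var}(h(X_1,X_2))<\infty$. If $n,K\gtrsim\log(2/\delta)$, then for a suitable $M\asymp n/\log(2/\delta)$, with probability at least $1-\delta$,
\[
|\widehat\theta_{\mathrm{MoIU}}-\theta|\lesssim\sigma(h)\sqrt{\frac{\log(2/\delta)}{n}}.
\]
\end{theorem}

Their proof treats the median as a vote. Given the data, the blocks vote independently. The conditional probability of a wrong vote is a convex combination of bounded U-Statistics of order at most $2M$, so it concentrates with exponent $n/M$. \citet{hl} obtain the same bound for two schemes without replacement, and show that MoIU has only polynomial tails once $M$ exceeds a constant multiple of $n$. They raise two questions: which limitations are intrinsic to the problem, and what happens under other sampling schemes.

We answer both by computing the minimax error exponent of every design. The answer has a simple meaning. With heavy tails, it can happen that \emph{all} observed kernel values equal the same wrong number, and then no estimator can succeed. We prove that, up to constants, this is the only obstruction. The proof covers irregular designs, all orders of degeneracy, infinite variance, and all confidence levels, including those at which the optimal tail is polynomial.

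\section{Problem Formulation}
A \emph{design} is a non-empty family $G$ of $m$-element subsets of $[n]$, called tuples. Let $X_1,\dots,X_n$ be independent and write $X_A=(X_i)_{i\in A}$. We observe
\[
Y_e=h_e(X_e)\in\R^d,\qquad e\in G.
\]
As in \citet{wgr} and \citet{ke}, the data need not be identically distributed and the kernel may depend on the tuple. A design drawn independently of the data, for example by Bernoulli sampling, is handled by conditioning on the set of tuples drawn.

Fix $p\in(1,2]$ and put $\beta\triangleq1-1/p$. We write $\|\cdot\|$ for the Euclidean norm and $\|Y\|_p=(\E\|Y\|^p)^{1/p}$. A \emph{profile} is a collection of finite numbers $\sigma_e(A)\ge0$, indexed by $e\in G$ and $\emptyset\ne A\subseteq e$, that is non-decreasing in $A$ and has $\sigma_e(e)>0$. The model $\mathfrak P$ consists of all choices of distributions and kernels for which, for some $\theta\in\R^d$,
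\begin{align}\label{eq:model}
\E Y_e=\theta,\qquad\big\|\E[Y_e|X_A]-\theta\big\|_p\le\sigma_e(A)\qquad\text{for all }e\in G,\ \emptyset\ne A\subseteq e.
\end{align}
A profile is \emph{homogeneous} if $\sigma_e(A)=\zeta_{|A|}$. For $p=2$, the numbers $\zeta_k^2$ bound the conditional variances of \citet{hoeffding}, and $\zeta_1=0$ means that the kernels are degenerate.

\textbf{Open Problem}: For a given design and profile, determine
\[
\delta^\star(\eps)\triangleq\inf_{\widehat\theta}\ \sup_{\mathfrak P}\ \P\big(\|\widehat\theta-\theta\|\ge\eps\big).
\]
The infimum is over all possibly randomized functions of $(Y_e)_{e\in G}$. They may depend on the design, the profile, $p$ and $\eps$.

\textbf{The Challenge}: A median rounds each sub-estimator to a vote. Rounding controls heavy tails, but the votes need not inherit small conditional expectations from the kernel, and these are what make overlapping tuples useful. A second difficulty is that an irregular design has no canonical blocks. The right weights depend on $\eps$, and proving them optimal requires a matching distribution built from the same design.

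\begin{table}[ht]
\centering\small
\caption{Settings covered by earlier deviation bounds. The last column records whether the leading term improves when conditional expectations are small.}
\begin{tabular}{llll}
\toprule
\textbf{Result}&\textbf{Design}&\textbf{Kernel}&\textbf{Cond. moments}\\
\midrule
\citet{jl}&complete blocks&$p\in(1,2]$&Yes\\
\citet{lcb}&complete blocks&$p=2$&Yes\\
\citet{hl}&uniform pairs&$p=2$&No\\
\citet{wgr}&arbitrary&bounded&No\\
\citet{maurer}&arbitrary&bounded&Yes\\
\citet{ke}&arbitrary&sub-Gaussian&No\\
Theorem \ref{thm:main} (minimax)&arbitrary&$p\in(1,2]$&Yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}
All statements are proved in full in the supplementary material.

\subsection{The Minimax Exponent}
Let $\partial G$ be the family of non-empty subsets of tuples of $G$.

\begin{definition}[Cover]\label{def:cover}
A vector $w\in[0,\infty)^{\partial G}$ is an \emph{$\eps$-cover} if every $e\in G$ has a non-empty family $\J_e$ of distinct non-empty subsets such that
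\begin{align}\label{eq:cover}
\sigma_e\Big(\bigcup\J_e\Big)\prod_{J\in\J_e}w_J^{\beta}\ge\eps.
\end{align}
Its \emph{cost} is $\sum_J\log(1+w_J)$. We write $\kappa(\eps)$ for the smallest cost of an $\eps$-cover.
\end{definition}

Covers exist because $\sigma_e(e)>0$, and the minimum is attained by compactness.

\begin{theorem}\label{thm:main}
There is a constant $C=C(m,p)$ such that, for every design, every profile, every dimension $d$ and every $\eps>0$,
\begin{align}
\boxed{\delta^\star(\eps/C)\ge\tfrac12\exp\big(-\kappa(\eps)\big)\qquad\text{and}\qquad\delta^\star(C\eps)\le2\exp\big(-\kappa(\eps)/C\big).}
\end{align}
\end{theorem}

Thus, up to constants, accuracy $\eps$ is attainable at a small level $\delta$ exactly when $\kappa(\eps)\gtrsim\log(1/\delta)$.

\begin{remark}[Computing $\kappa$]
In the variables $c_J=\log(1+w_J)$, each choice of $\J_e$ in Eqn.~\eqref{eq:cover} defines an upward closed set. This set is convex because $\log(\exp(c)-1)$ is concave. A tuple has at most $2^{2^m}$ such sets. If $c$ lies in the convex hull of their union, one of them has coefficient at least $2^{-2^m}$, so $2^{2^m}c$ lies in the union. Hence a convex program with $O_m(|G|)$ variables gives $\kappa(\eps)$ up to the factor $2^{2^m}$.
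\end{remark}

\subsection{Packings and the Multilinear Vote}\label{sec:estimator}
The estimator is built from an object dual to a cover. Put $v_e(A)\triangleq(\sigma_e(A)/\eps)^{1/\beta}$. For $x\in[0,\infty)^G$, define
\begin{align*}
\ell_J(x)\triangleq\sum_{e\supseteq J}x_e,\qquad q_A(x)\triangleq\sum_{\J\vdash A}\prod_{J\in\J}\ell_J(x),\qquad\pi_e(x)\triangleq\sum_{\emptyset\ne A\subseteq e}v_e(A)q_A(x),
\end{align*}
where $\J\vdash A$ ranges over the partitions of $A$.

\begin{definition}[Packing]
An \emph{$\eps$-packing} is a non-zero $x\in[0,\infty)^G$, together with weights $\omega_e\ge1$ on $G_x\triangleq\{e:x_e>0\}$, such that
\begin{align}\label{eq:packing}
\ell_{\{i\}}(x)\le\frac1{2m}\quad\forall i\in[n],\qquad\pi_e(x)\le\exp(1-\omega_e)\quad\forall e\in G_x.
\end{align}
Its \emph{value} is $\Omega\triangleq\sum_{e\in G_x}x_e\omega_e$. We also put $D\triangleq32(1+\max_e\omega_e/\Omega)$.
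\end{definition}

One should read $x_e$ as the probability of selecting $e$ and $\omega_e$ as the weight of its vote. The number $\pi_e$ measures how much of $Y_e$ can be predicted from the data used by the selected tuples.

For real $s\ge0$, let $\kappa_s(\eps)$ be the minimum, over sets $S\subseteq[n]$ with $|S|\le s$, of the cover cost of $\{e\in G:e\cap S=\emptyset\}$. An empty family has cost zero. Note that $\kappa_{1/2}=\kappa$.

\begin{proposition}[Packing--Covering Duality]\label{prop:duality}
There is a constant $C_0=C_0(m)\ge1$ with the following property. If $s>0$ and $\kappa_s(\eps)\ge s$, then there is an $\eps$-packing with
\[
\Omega\ge\kappa_s(\eps)/C_0\qquad\text{and}\qquad\max_e\omega_e\le2\kappa_s(\eps)/s.
\]
\end{proposition}

\begin{proof}[Proof (Sketch)]
A fixed point gives a fractional matching $x$ that is optimal for the rewards $\log(1/\pi_e(x))$ which it induces. The loads $\ell_J(x)$ and the dual prices of this linear program then form a cover whose cost is comparable to the value of $x$. See Appendix \ref{app:duality}.
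\end{proof}

Given a packing, we define the estimator in three steps. A \emph{matching} is a family $\M$ of pairwise disjoint tuples. We write $\eta(\M)$ for the set of indices it uses, and $\omega(I)=\sum_{e\in I}\omega_e$.

\textbf{(i) A random matching}: Select each tuple independently with probability $x_e$. Let $\M_0$ consist of the selected tuples that meet no other selected tuple. Let $\M$ have the law of $\M_0$ conditioned on the event
\begin{align}\label{eq:good}
\omega(\M_0)\ge\frac\Omega4\quad\text{and}\quad N(\M_0)\triangleq\sum_{e\in G_x}x_e\sum_{\emptyset\ne A\subseteq e}\frac{\one\{A\subseteq\eta(\M_0)\}}{q_A(x)}\le2^mD\Omega.
\end{align}

\textbf{(ii) A vote between two candidates}: For $I\subseteq\M$, let $f_\M(I)$ be $1$, $\frac12$ or $0$ according as $\omega(I)$ is larger than, equal to or smaller than $\omega(\M)/2$. For $t\ne t'$ in $\R^d$, put
\begin{align}\label{eq:vote}
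Z_e\triangleq\frac{\langle Y_e-t,t'-t\rangle}{\|t'-t\|^2},\qquad V(t,t')\triangleq\E_\M\sum_{I\subseteq\M}f_\M(I)\prod_{e\in I}Z_e\prod_{e\in\M\setminus I}(1-Z_e).
\end{align}
The expectation is over $\M$ only, so $V$ is a deterministic function of the observations. If each $Z_e$ were rounded to $0$ or $1$, the sum would be the weighted majority vote for $t'$ against $t$. We use its multilinear extension and do not round.

\textbf{(iii) A tournament}: With the convention $\sup\emptyset=0$, define
\begin{align}\label{eq:estimator}
\rho(t)\triangleq\sup\big\{\|t'-t\|:t'\ne t,\ V(t,t')>\tfrac13\big\},\qquad\MV\in\arg\min_t\rho(t).
\end{align}

\begin{proposition}\label{prop:vote}
For every $\eps$-packing, $\MV$ is well defined and, throughout $\mathfrak P$,
\begin{align}
\boxed{\P\left(\|\MV-\theta\|>\frac{384\cdot16^mD}{p-1}\,\eps\right)\le18D\exp\left(-\frac{(p-1)\Omega}{16}\right).}
\end{align}
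\end{proposition}

\begin{proof}[Proof (Sketch)]
At $t=\theta$, every monomial of the vote is a product of independent centered factors that carry at least half of the weight. Averaging over $\M$ shrinks its Hoeffding component on a set $W$ according to the probability that an independent matching also covers $W$. The packing condition controls this probability, and the $p$-th moment of the vote is exponentially small. See Appendix \ref{app:vote}.
\end{proof}

\subsection{Corrupted Data}
Suppose that an adversary sees the data, chooses at most $s$ indices, and overwrites every $Y_e$ whose tuple contains one of them. Let $\delta_s^\star(\eps)$ be the resulting minimax failure probability.

\begin{theorem}\label{thm:robust}
There is a constant $C=C(m,p)$ such that, for every design, profile, $\eps>0$ and integer $s\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $\delta_s^\star(\eps/C)\ge\frac12\exp(-\kappa_s(\eps))$. Moreover, if $\kappa_s(\eps)\le s$, then $\delta^\star_{3s}(\eps/C)\ge\frac14$.
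\item If $\kappa_{Cs}(\eps)\ge Cs$, then $\delta_s^\star(C\eps)\le\exp(-\kappa_{Cs}(\eps)/C)$.
\end{enumerate}
\end{theorem}

Up to constants, a design therefore tolerates $s$ corrupted points at accuracy $\eps$ exactly when $\kappa_s(\eps)\ge s$, and its error exponent is then $\kappa_s(\eps)$.

\section{Explicit Rates}
We evaluate the exponent for homogeneous profiles in three cases. The first assumes nothing beyond the $p$-th moment.

\begin{corollary}[Non-degenerate Kernels]\label{cor:matching}
Let $\zeta_1=\dots=\zeta_m=\sigma$, and let $\nu$ be the largest size of a matching in $G$. Then
\[
\nu\log\big(1+(\eps/\sigma)^{1/\beta}\big)\le\kappa(\eps)\le m\nu\log\big(1+(\eps/\sigma)^{1/\beta}\big).
\]
\end{corollary}

So the order of Theorem \ref{thm:hl} is optimal when only $\sigma(h)$ is controlled, and a set of disjoint pairs already attains it. Overlapping tuples help when conditional moments are small. In the extreme case of degenerate pairwise kernels, the $|G|$ observations are uncorrelated. The next result decides when they are as informative as $|G|$ independent ones. Let $\lambda(H)$ be the largest adjacency eigenvalue of a graph $H$.

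\begin{corollary}[A Spectral Criterion]\label{cor:spectral}
Let $m=p=2$, $\zeta_1=0$, $\zeta_2=1$ and $0<\eps\le1$. Then
\[
\max_{H\subseteq G}\frac{|H|}{3(\eps^{-2}+\lambda(H)^2)}\le\kappa(\eps)\le|G|\eps^2.
\]
Conversely, if $\kappa(\eps)\ge\alpha|G|\eps^2\ge1$ for some $\alpha\in(0,1]$, then some $H\subseteq G$ has $|H|\ge\alpha|G|/C$ and $\lambda(H)\le C/(\alpha^2\eps)$, where $C$ is an absolute constant.
\end{corollary}

Hence the sub-Gaussian exponent $|G|\eps^2$ is attainable if and only if a constant fraction of the edges has spectral radius $O(1/\eps)$. For a $k$-regular graph this means $\eps\lesssim1/k$. For a disjoint union of stars with $k$ leaves, which has the same maximum degree, it means $\eps\lesssim1/\sqrt k$.

In the third case, the estimator needs no knowledge of the profile and the lower bound holds in the classical i.i.d. model. Let $N_j$ be the number of $j$-element sets in $\partial G$. For $B\ge1$, call $G$ \emph{$B$-balanced} if, for every $j$, each such set lies in at most $B|G|/N_j$ tuples.

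\begin{corollary}[Balanced Designs]\label{cor:balanced}
Let $G$ be $B$-balanced and $1\le L\le N_1/(2mB)$. Put
\[
\eps_L\triangleq\max_{1\le k\le m}\ \max_{j_1+\dots+j_l=k}\ \zeta_k\prod_{a=1}^l\left(\frac L{N_{j_a}}\right)^{\beta},
\]
where $l,j_1,\dots,j_l$ are positive integers. For some $C=C(m,p,B)$:
\begin{enumerate}[label=(\roman*)]
\item With $x_e=L/|G|$ and $\omega_e=1$, we have $\P(\|\MV-\theta\|>C\eps_L)\le C\exp(-L/C)$.
\item Every estimator has error at least $\eps_L/C$ with probability at least $\frac12\exp(-L)$, for some member of $\mathfrak P$ with i.i.d. data and a single symmetric kernel.
\end{enumerate}
\end{corollary}

For the complete design, part (i) contains the rates of \citet[Theorems 1 and 3]{jl}.

\section{Impossibility Results}
\subsection{A Lower Bound for Every Design}
A cover specifies a distribution under which all observations may coincide at a wrong value.

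\begin{proposition}\label{prop:flat}
Let $w$ be an $\eps$-cover, $r=2^{-2^m}\eps$, and $u\in\R^d$ a unit vector. There are two members of $\mathfrak P$, with means $ru$ and $-ru$, under each of which
\[
\P(Y_e=0\text{ for all }e\in G)\ge\prod_J(1+w_J)^{-1}.
\]
\end{proposition}

\subsection{A Lower Bound for MoIU}
Consider the complete design on pairs. Call an estimator \emph{label-blind} if its conditional law given the data depends only on the multiset of kernel values. The three MoIU estimators of \citet{hl} are label-blind for every $K$ and $M$. So are their Bernoulli variant and all trimmed or truncated U-Statistics.

\begin{proposition}\label{prop:blind}
Let $n\ge3$. For every label-blind estimator, there are i.i.d. data and a real symmetric kernel, with $\E[h(X_1,X_2)|X_1]=\theta$ and variance at most one, such that
\[
\P\left(|\widehat\theta-\theta|\ge\frac1{\sqrt{2n}}\right)\ge\frac1{24n}.
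\]
\end{proposition}

Chebyshev's inequality gives the order $1/n$ for the plain U-Statistic. For large $n$, Corollary \ref{cor:balanced} with $L\asymp\sqrt n$ gives $\exp(-c\sqrt n)$ at the same accuracy. An optimal estimator must therefore use the information of which values share a data point.

\section{Related Works}
\textbf{Incomplete U-Statistics and Networked Data}: Incomplete U-Statistics go back to \citet{blom}. For sums over a fixed dependence structure, \citet{janson} proved concentration in terms of the fractional chromatic number. \citet{wgr} improved this for bounded variables by weighting the tuples with a fractional matching. The first condition in Eqn.~\eqref{eq:packing} is their constraint, and Corollary \ref{cor:matching} is a heavy-tailed counterpart of their effective sample size. \citet{maurer} obtained Bernstein-type bounds with the conditional variance for bounded kernels. \citet{ke} treated sub-Gaussian, tuple-dependent kernels on arbitrary graphs, and noted that conditional variances and degenerate kernels are not captured by those bounds. These works bound the tails of a linear statistic. Theorem \ref{thm:main} concerns the best estimator and gives bounds in both directions.

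\textbf{Robust Estimation}: The closest works are \citet{jl}, \citet{lcb} and \citet{hl}. \citet{mw} studied matrix-valued kernels, and \citet{lsc} studied medians of U-Statistics with outliers. Several of our tools are borrowed. Proposition \ref{prop:flat} extends the argument of \citet{dllo} based on two distributions that share an atom. Selecting a candidate by the radius of the set of its challengers follows \citet{lm}. The multilinear extension of a voting rule is due to \citet{owen}. The fixed point in Proposition \ref{prop:duality} is the variational inequality of \citet{hs}, and Lemma \ref{lem:vbe} is a standard variant of the inequality of \citet{vbe}. Random selection followed by deletion of conflicts, and conditioning before a moment computation, are standard devices of the probabilistic method.

\section{Conclusion}
We showed that one covering problem determines, up to constants, both the confidence and the robustness that a design of kernel evaluations can support. Cheap covers give distributions that defeat every estimator. When there is no cheap cover, a packing exists and the multilinear vote succeeds.

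The result has three limitations. First, for an irregular design the lower bound uses the freedom to vary distributions and kernels. The upper bounds always apply to i.i.d. data with one kernel, but we prove optimality within that smaller model only for balanced designs. Second, outside Corollary \ref{cor:balanced} the packing depends on the profile. Third, the vote sums over many matchings, and we do not give a polynomial-time algorithm for it. It would also be interesting to find the correct dependence of the constants on the order $m$.

\newpage
\appendix
\section*{Supplementary Material}

\section{Table of Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Ntn.}&\textbf{Description}\\
\midrule
$e,\ \partial G$&A tuple; the non-empty subsets of tuples\\
$\beta,\ v_e(A)$&$1-1/p$; the normalized profile $(\sigma_e(A)/\eps)^{1/\beta}$\\
$|x|,\ G_x$&$\sum_ex_e$; the support of $x$\\
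$\ell_J,\ q_A,\ \pi_e$&The functions of $x$ defined in Section \ref{sec:estimator}\\
$\Omega,\ D$&The value of a packing; $32(1+\max_e\omega_e/\Omega)$\\
$\eta(\M)$&The indices used by the matching $\M$\\
$b$&The number of pairs $(A,\J)$ with $\emptyset\ne A\subseteq[m]$ and $\J\vdash A$\\
$\E_i$&Integration over $X_i$ only\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries}
For $W\subseteq[n]$, the Hoeffding projection is $\Pi_W=\prod_{i\in W}(\mathrm{Id}-\E_i)\prod_{i\notin W}\E_i$. These operators sum to the identity and are mutually orthogonal projections on $L^2$. A function $F$ of $X_W$ is \emph{canonical on $W$} if $\E_iF=0$ for all $i\in W$. In that case $\Pi_WF=F$.

For $\emptyset\ne A\subseteq e$, put $Y_{e,A}\triangleq\Pi_AY_e=\prod_{i\in A}(\mathrm{Id}-\E_i)(\E[Y_e|X_A]-\theta)$. By Eqn.~\eqref{eq:model},
\begin{align}\label{eq:components}
Y_e-\theta=\sum_{\emptyset\ne A\subseteq e}Y_{e,A},\qquad\|Y_{e,A}\|_p^p\le2^{mp}\sigma_e(A)^p=(2^m\eps)^p\,v_e(A)^{p-1}.
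\end{align}

\begin{lemma}\label{lem:vbe}
For each $W\subseteq[n]$ with $|W|\le k$, let $F_W\in L^p$ be canonical on $W$, with values in a common Euclidean space. Then $\|\sum_WF_W\|_p^p\le2^k\sum_W\|F_W\|_p^p$.
\end{lemma}

\begin{proof}
On scalar functions, consider the map $(f_W)\mapsto\sum_W\Pi_Wf_W$. Its norm from $\ell^1(L^1)$ to $L^1$ is at most $2^k$. By orthogonality, its norm from $\ell^2(L^2)$ to $L^2$ is at most $1$. By the Riesz--Thorin theorem, its norm from $\ell^p(L^p)$ to $L^p$ is at most $2^{k(2/p-1)}\le2^{k/p}$. This proves the scalar case. For vectors, apply it to $\langle F_W,\mathsf g\rangle$ and average over a standard Gaussian vector $\mathsf g$, using $\E|\langle z,\mathsf g\rangle|^p=\|z\|^p\,\E|\mathsf g_1|^p$.
\end{proof}

The lower bounds use the following variable. For $w>0$, say that $\xi$ has \emph{type $w$} if it equals $1$ with probability $1/(1+w)$ and $-1/w$ otherwise. Since $w^{p-1}\le1+w$,
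\begin{align}\label{eq:type}
\E\xi=0,\qquad\E|\xi|^p=\frac{1+w^{1-p}}{1+w}\le2w^{1-p},\qquad\|\xi\|_p\le2w^{-\beta}.
\end{align}

\begin{lemma}\label{lem:twopoint}
Suppose that two models have means at distance $2r$, and that a fixed observation has probability at least $a$ under each. Then every estimator has error at least $r$ with probability at least $a/2$ under one of them.
\end{lemma}

\begin{proof}
Given that observation, the estimator has the same law in both models. The open balls of radius $r$ around the two means are disjoint, so one of them has probability at most $\frac12$ under this law.
\end{proof}

\section{Proof of Proposition \ref{prop:duality}}\label{app:duality}
Write $\bar\kappa=\kappa_s(\eps)$ and $\Lambda=\bar\kappa/s\ge1$. We take $C_0=2^mb+2m^2(1+\log(2b))$. Define
\begin{align*}
\mathcal K&=\Big\{x\in[0,\infty)^G:\ell_{\{i\}}(x)\le\tfrac1{2m}\text{ for all }i\Big\},\\
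g_e(x)&=-\log\max\{\pi_e(x),\exp(-\Lambda)\}.
\end{align*}

\textbf{(i) The packing}: The set $\mathcal K$ is compact and convex, and $g$ is continuous. By Brouwer's theorem, the map that sends $x\in\mathcal K$ to the Euclidean projection of $x+g(x)$ onto $\mathcal K$ has a fixed point. Fix such an $x$ and write $g=g(x)$. The characterization of the projection gives
\begin{align}\label{eq:vi}
\Gamma\triangleq\langle g,x\rangle=\max_{x'\in\mathcal K}\langle g,x'\rangle.
\end{align}
Setting a coordinate of $x$ to zero keeps it in $\mathcal K$, so $g_e\ge0$ on $G_x$. Put $\omega_e=1+g_e$ there. Then Eqn.~\eqref{eq:packing} holds, $1\le\omega_e\le2\Lambda$, and $\Omega=|x|+\Gamma$. It remains to show that $\bar\kappa\le C_0\Omega$, which also gives $x\ne0$.

\textbf{(ii) Dual prices}: With $g$ held fixed, Eqn.~\eqref{eq:vi} is a linear program solved by $x$. By duality and complementary slackness, there is $y\in[0,\infty)^n$ such that
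\[
\sum_{i\in e}y_i\ge g_e\quad\forall e\in G,\qquad\sum_iy_i=2m\Gamma,
\]
and $\ell_{\{i\}}(x)=\frac1{2m}$ for every $i$ in $H\triangleq\{i:y_i>0\}$. Since $\sum_i\ell_{\{i\}}(x)=m|x|$, we have $|H|\le2m^2|x|$.

Let $S=\{i:y_i\ge\Lambda/m\}$. If $|S|>s$, then $2m\Gamma\ge s\Lambda/m$. This gives $\bar\kappa\le2m^2\Omega$, and we are done. So assume that $|S|\le s$.

\textbf{(iii) The cover}: Put $w_{\{i\}}=b\exp(y_i)$ for $i\in H$, and $w_J=b\,\ell_J(x)$ for all other $J\in\partial G$. Let $e$ be disjoint from $S$. Then $g_e\le\sum_{i\in e}y_i<\Lambda$, so $\pi_e(x)=\exp(-g_e)$. Since $\pi_e(x)$ is a sum of $b$ terms, there are $A\subseteq e$ and $\J\vdash A$ with
\[
b\,v_e(A)\prod_{J\in\J}\ell_J(x)\ge\exp(-g_e).
\]
Let $\J_e=\J\cup\{\{i\}:i\in e\cap H\}$. Using $b\ge1$, $\ell_{\{i\}}(x)\le1$ and the monotonicity of the profile,
\[
v_e\Big(\bigcup\J_e\Big)\prod_{J\in\J_e}w_J\ge b\,v_e(A)\prod_{J\in\J}\ell_J(x)\cdot\exp\Big(\sum_{i\in e}y_i\Big)\ge1.
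\]
Raising this to the power $\beta$ gives Eqn.~\eqref{eq:cover}. Thus $w$ covers all tuples disjoint from $S$, and
\begin{align*}
\bar\kappa&\le b\sum_J\ell_J(x)+\sum_{i\in H}\big(y_i+\log(2b)\big)\\
&\le2^mb|x|+2m\Gamma+2m^2\log(2b)|x|\le C_0\Omega.\tag*{$\square$}
\end{align*}

\section{Proof of Proposition \ref{prop:vote}}\label{app:vote}
Fix a packing. All tuples in this section belong to $G_x$. Note that $|x|\le\Omega$, and that $q_A\ge x_e>0$ for $\emptyset\ne A\subseteq e$.

\begin{lemma}\label{lem:matching}
The event in Eqn.~\eqref{eq:good} has probability at least $1/D$. Consequently, $\P(I\subseteq\M)\le D\prod_{e\in I}x_e$ for every $I\subseteq G_x$.
\end{lemma}

\begin{proof}
The tuples that meet a given $e$ have total selection probability at most $m\cdot\frac1{2m}=\frac12$. Hence $\P(e\in\M_0)\ge x_e/2$ and $\E\,\omega(\M_0)\ge\Omega/2$. Comparing $\M_0$ with the set of all selected tuples,
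\[
\E\,\omega(\M_0)^2\le\Omega^2+\sum_ex_e\omega_e^2\le D\Omega^2/32.
\]
The Paley--Zygmund inequality gives
\[
\P\big(\omega(\M_0)\ge\Omega/4\big)\ge\frac14\cdot\frac{\Omega^2/4}{D\Omega^2/32}=\frac2D.
\]
If $A\subseteq\eta(\M_0)$, the tuples of $\M_0$ cut $A$ into a partition whose parts lie in distinct selected tuples. A union bound gives $\P(A\subseteq\eta(\M_0))\le q_A$. So $\E N(\M_0)\le2^m\Omega$, and by Markov's inequality the second condition in Eqn.~\eqref{eq:good} fails with probability at most $1/D$. The last claim follows from $\P(I\subseteq\M_0)\le\prod_{e\in I}x_e$.
\end{proof}

Expanding Eqn.~\eqref{eq:vote} into monomials gives
\[
V(t,t')=\E_\M\sum_{I\subseteq\M}a_\M(I)\prod_{e\in I}Z_e,\qquad a_\M(I)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}f_\M(I').
\]
If $\omega(I)<\omega(\M)/2$, every term of $a_\M(I)$ vanishes. Since $\omega(\M)\ge\Omega/4$,
\begin{align}\label{eq:coeff}
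|a_\M(I)|\le2^{|I|}\,\one\{\omega(I)\ge\Omega/8\}.
\end{align}

\begin{lemma}\label{lem:tournament}
There is a Borel choice of minimizer in Eqn.~\eqref{eq:estimator}, and $\|\MV-\theta\|\le\rho(\theta)$.
\end{lemma}

\begin{proof}
Exchanging $t$ and $t'$ replaces $Z_e$ by $1-Z_e$. Also $f_\M(I)+f_\M(\M\setminus I)=1$. Hence $V(t,t')+V(t',t)=1$, so one of the two exceeds $\frac13$, and
\begin{align}\label{eq:duel}
\|t-t'\|\le\max\{\rho(t),\rho(t')\}.
\end{align}
By Eqn.~\eqref{eq:coeff} the vote has no constant term, so $V(t,t')\to0$ as $\|t'\|\to\infty$. Thus $\rho$ is finite. It is lower semicontinuous because $V$ is continuous off the diagonal. By Eqn.~\eqref{eq:duel}, $\rho(t)\ge\|t\|$ whenever $\|t\|>\rho(0)$. The minimizers therefore form a non-empty compact set. The lexicographically smallest one is a semialgebraic function of the observations, hence Borel. Finally, apply Eqn.~\eqref{eq:duel} to $\MV$ and $\theta$.
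\end{proof}

Order the tuples in some fixed way and, for $k\ge1$, define the random tensor
\[
P_k\triangleq\E_\M\sum_{I\subseteq\M,\ |I|=k}a_\M(I)\bigotimes_{e\in I}(Y_e-\theta)\in(\R^d)^{\otimes k}.
\]
For $d=1$, the tensor product is the ordinary product.

\begin{lemma}\label{lem:moment}
With $c_p=(p-1)/8$ and $C_1=12\cdot16^mD$,
\[
\|P_k\|_p^p\le2D\exp(-c_p\Omega)\,\frac{(C_1\eps^p\Omega)^k}{k!}.
\]
\end{lemma}

\begin{proof}
\textbf{(i) Decomposition}: Expand each factor by Eqn.~\eqref{eq:components}. For fixed $\M$, a term is indexed by a $k$-element family $I\subseteq\M$ and non-empty sets $A_e\subseteq e$ for $e\in I$. Since the tuples of $\M$ are disjoint, this index is determined by $W=\bigcup_{e\in I}A_e$. Put
\[
F_{W,\M}=a_\M(I)\bigotimes_{e\in I}Y_{e,A_e}
\]
if $W$ arises in this way, and $F_{W,\M}=0$ otherwise. Then $P_k=\sum_WF_W$ with $F_W=\E_\M F_{W,\M}$. Each $F_W$ is canonical on $W$, and only sets with $|W|\le mk$ occur.

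Let $u_W=\P(W\subseteq\eta(\M))$. Since $F_{W,\M}$ vanishes unless $W\subseteq\eta(\M)$, the triangle and H\"older inequalities give
\begin{align}\label{eq:holder}
\|F_W\|_p^p\le u_W^{p-1}\,\E_\M\|F_{W,\M}\|_p^p.
\end{align}
Here and below, $\|\cdot\|_p$ integrates over the data only.

\textbf{(ii) One term}: The factors of $F_{W,\M}$ are independent. By Eqn.~\eqref{eq:packing}, we have $v_e(A_e)\le3\exp(-\omega_e)/q_{A_e}$. Together with Eqns.~\eqref{eq:components} and \eqref{eq:coeff}, this gives
\[
\|F_{W,\M}\|_p^p\le(2^{m+1}\eps)^{kp}\,3^k\exp(-c_p\Omega)\prod_{e\in I}q_{A_e}^{-(p-1)}.
\]
Insert this in Eqn.~\eqref{eq:holder}, use $z^{p-1}\le1+z$, and apply Lemma \ref{lem:vbe}. We obtain
\begin{align}\label{eq:intermediate}
\|P_k\|_p^p\le(12\cdot8^m\eps^p)^k\exp(-c_p\Omega)\,\E_\M\sum_{I\subseteq\M,\ |I|=k}\Phi(I),
\end{align}
where, for any $k$-element family $I\subseteq G_x$,
\[
\Phi(I)\triangleq\sum_{(A_e)_{e\in I}}\left(1+\frac{u_{\bigcup_eA_e}}{\prod_{e\in I}q_{A_e}}\right).
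\]

\textbf{(iii) Summation}: Let $\M'$ be a copy of $\M$. Then $u_{\bigcup_eA_e}=\E\prod_{e\in I}\one\{A_e\subseteq\eta(\M')\}$, so
\[
\Phi(I)\le2^{mk}+\E_{\M'}\prod_{e\in I}\ \sum_{\emptyset\ne A\subseteq e}\frac{\one\{A\subseteq\eta(\M')\}}{q_A}.
\]
For non-negative numbers $z_e$, we have $\sum_{|I|=k}\prod_{e\in I}z_e\le(\sum_ez_e)^k/k!$. By Lemma \ref{lem:matching}, the expectation in Eqn.~\eqref{eq:intermediate} is therefore at most
\[
D\sum_{|I|=k}\Phi(I)\prod_{e\in I}x_e\le D\,\frac{(2^m|x|)^k+\E N(\M')^k}{k!}\le2D\,\frac{(2^mD\Omega)^k}{k!}.
\]
The last step uses that $\M'$ satisfies Eqn.~\eqref{eq:good} with probability one.
\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:vote})]
Let $\Delta=4C_1\eps/c_p$, which is the radius in the statement. For $t'\ne\theta$, put $z=(t'-\theta)/\|t'-\theta\|^2$. Then $V(\theta,t')=\sum_{k\ge1}\langle P_k,z^{\otimes k}\rangle$, and so
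\[
\sup_{\|t'-\theta\|\ge\Delta}|V(\theta,t')|\le T\triangleq\sum_{k\ge1}\Delta^{-k}\|P_k\|.
\]
Jensen's inequality with weights $2^{-k}$ gives $T^p\le\sum_k2^k\Delta^{-kp}\|P_k\|^p$. By Lemma \ref{lem:moment} and $(\eps/\Delta)^p\le\eps/\Delta$,
\[
\E T^p\le2D\exp\big(-c_p\Omega+2C_1\Omega\eps/\Delta\big)=2D\exp(-c_p\Omega/2).
\]
Hence $\P(T>\frac13)\le18D\exp(-c_p\Omega/2)$. If $T\le\frac13$, then $\rho(\theta)\le\Delta$, and Lemma \ref{lem:tournament} completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:flat}}\label{app:flat}
For $J\in\partial G$ and $i\in J$, let $U_{i,J}$ be independent uniform variables on $\R/\mathbb Z$. Put $X_i=(U_{i,J})_{J\ni i}$, so that the $X_i$ are independent. For each $J$ with $w_J>0$, let $\xi_J$ be a function of $\sum_{i\in J}U_{i,J}$ that has type $w_J$. With $\J_e$ as in Definition \ref{def:cover}, define
\[
Y_e^\pm=\pm r\Big(1-\prod_{J\in\J_e}\xi_J\Big)u.
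\]
This is a function of $X_e$. Distinct $\xi_J$ depend on disjoint sets of uniform variables. They are therefore independent, both unconditionally and given any $X_A$. In particular, $\E Y_e^\pm=\pm ru$.

If $J\not\subseteq A$, then $\sum_{i\in J}U_{i,J}$ is uniform given $X_A$, so $\E[\xi_J|X_A]=0$. Hence $\E[Y_e^\pm|X_A]\mp ru$ vanishes unless $A\supseteq\bigcup\J_e$. In that case, Eqns.~\eqref{eq:type} and \eqref{eq:cover} bound its $L^p$ norm by
\[
r\,2^{|\J_e|}\prod_{J\in\J_e}w_J^{-\beta}\le\sigma_e\Big(\bigcup\J_e\Big)\le\sigma_e(A).
\]
So both models belong to $\mathfrak P$. With probability $\prod_J(1+w_J)^{-1}$, every $\xi_J$ equals $1$, and then every $Y_e^\pm$ is zero.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}
The lower bound follows from Proposition \ref{prop:flat}, applied to an optimal cover, and Lemma \ref{lem:twopoint}.

The upper bound is trivial if $\kappa(\eps)<\frac12$. Otherwise, apply Proposition \ref{prop:duality} with $s=\frac12$. The resulting packing has $\Omega\ge\kappa(\eps)/C_0$ and $\max_e\omega_e\le4C_0\Omega$, so $D\le32(1+4C_0)$. Proposition \ref{prop:vote} gives
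\[
\delta^\star(C'\eps)\le C'\exp(-\kappa(\eps)/C')
\]
for some $C'=C'(m,p)\ge2$. To reduce the prefactor to $2$, use $\min\{1,z\}\le z^a$ with $a=1/\log_2C'$.\hfill$\square$

\section{Proof of Theorem \ref{thm:robust}}
\textbf{(i) Lower bounds}: Take a set $S$ and a cover $w$ that attain $\kappa_s(\eps)$. On tuples disjoint from $S$, use the construction of Appendix \ref{app:flat}. On the other tuples, let $Y_e^\pm=\pm ru$ and let the adversary overwrite these values by zero. Lemma \ref{lem:twopoint} gives the first claim.

For the second claim, the expected number of sets $J$ with $\xi_J\ne1$ is
\[
\sum_J\frac{w_J}{1+w_J}\le\sum_J\log(1+w_J)\le s.
\]
With probability at least $\frac12$, there are at most $2s$ such sets. The adversary then adds one index from each of them to $S$ and overwrites all affected values by zero. Every observation is now zero, and Lemma \ref{lem:twopoint} applies with $a=\frac12$.

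\textbf{(ii) Upper bound}: Let $C\ge640mC_0/(p-1)$ and $\bar\kappa=\kappa_{Cs}(\eps)\ge Cs$. Proposition \ref{prop:duality} gives a packing with
\[
\Omega\ge\frac{\bar\kappa}{C_0},\qquad\max_e\omega_e\le\frac{2C_0\Omega}{Cs}\le\frac\Omega{8s}.
\]
Give the index $i$ the mass $\sum_{e\ni i}x_e\omega_e$. Each mass is at most $\Omega/(8s)$, and the total is $m\Omega$. Grouping the indices greedily, we partition $[n]$ into at most $8ms+1\le9ms$ classes, each of mass at most $\Omega/(4s)$.

For a set $\B$ of at most $2s$ classes, put $x_e=0$ on all tuples that meet one of them. Since $\pi_e$ is non-decreasing in $x$, the result is a packing. Its value is at least $\Omega/2$ and it has $D\le40$. Let $\widehat\theta^\B$ be its estimator, and put $\Delta=40\cdot384\cdot16^m\eps/(p-1)$. On the uncorrupted data, Proposition \ref{prop:vote} and a union bound show that all $\widehat\theta^\B$ lie within $\Delta$ of $\theta$, except with probability
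\[
720\cdot2^{9ms}\exp\left(-\frac{(p-1)\Omega}{32}\right)\le\exp\left(\frac{19m\bar\kappa}C-\frac{(p-1)\bar\kappa}{32C_0}\right)\le\exp(-\bar\kappa/C).
\]

Now compute these estimators from the corrupted values. Choose a set $\B_0$ of at most $s$ classes that minimizes the diameter of
\[
\{\widehat\theta^\B:\B\supseteq\B_0,\ |\B|\le2s\},
\]
and output $\widehat\theta^{\B_0}$. Let $\B_*$ be the set of classes that contain a corrupted index. Estimators with $\B\supseteq\B_*$ are unaffected by the corruption. On the event above, the diameter for $\B_*$ is thus at most $2\Delta$, and so is the diameter for $\B_0$. Therefore
\[
\|\widehat\theta^{\B_0}-\theta\|\le\|\widehat\theta^{\B_0}-\widehat\theta^{\B_0\cup\B_*}\|+\|\widehat\theta^{\B_0\cup\B_*}-\theta\|\le3\Delta.
\]
Since $\Delta/\eps$ does not depend on $C$, we may also require $C\eps>3\Delta$.\hfill$\square$

\section{Proofs of the Explicit Rates}
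\begin{proof}[Proof (Corollary \ref{cor:matching})]
Put $z=(\eps/\sigma)^{1/\beta}$ and fix a maximum matching. Every tuple contains one of its $m\nu$ indices. Giving these singletons weight $z$ yields a cover, which proves the upper bound. Conversely, every cover satisfies
\[
\prod_{\emptyset\ne J\subseteq e}(1+w_J)\ge1+\prod_{J\in\J_e}w_J\ge1+z
\]
for each $e$. Take logarithms and sum over the matching.
\end{proof}

\begin{proof}[Proof (Corollary \ref{cor:spectral})]
The weights $w_e=\eps^2$ form a cover, so $\kappa\triangleq\kappa(\eps)\le|G|\eps^2$.

For the lower bound, take an optimal cover and a subgraph $H$ with $\lambda=\lambda(H)$. Put $u_i=\min\{w_{\{i\}},1\}^{1/2}$. Since $\zeta_1=0$, each $\J_e$ has union $e$. Every edge $e=\{i,j\}$ therefore satisfies one of
\[
\max\{w_{\{i\}},w_{\{j\}}\}>1,\qquad w_e\ge\eps^2,\qquad u_iu_j\ge\eps.
\]
We count the edges of $H$ of each kind, using $\log(1+w)\ge\frac12\min\{w,1\}$. At most $2\kappa$ vertices have weight above $1$, and degrees in $H$ are at most $\lambda^2$, so the first kind has at most $2\kappa\lambda^2$ edges. The second has at most $2\kappa/\eps^2$. The third has at most
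\[
\frac1\eps\sum_{\{i,j\}\in H}u_iu_j\le\frac{\lambda\|u\|^2}{2\eps}\le\frac{\lambda\kappa}\eps.
\]
Adding these gives $|H|\le3\kappa(\eps^{-2}+\lambda^2)$.

For the converse, Proposition \ref{prop:duality} with $s=\frac12$ gives a packing with $\Omega\ge\alpha|G|\eps^2/C_0$. For $e=\{i,j\}\in G_x$, Eqn.~\eqref{eq:packing} reads
\[
x_e+\ell_{\{i\}}\ell_{\{j\}}\le\eps^2\exp(1-\omega_e)\le\eps^2.
\]
With $z_e=x_e/\eps^2\le1$, it follows that $\omega_e\le1+\log(1/z_e)\le2/\sqrt{z_e}$. Put $\vartheta=(\alpha/(4C_0))^2$ and $H=\{e:z_e\ge\vartheta\}$. Then
\[
\frac{\alpha|G|}{2C_0}\le\frac\Omega{2\eps^2}\le\sum_e\sqrt{z_e}\le|H|+\sqrt\vartheta\,|G|,
\]
so $|H|\ge\alpha|G|/(4C_0)$. The degrees in $H$ satisfy $d_i\le\ell_{\{i\}}/(\vartheta\eps^2)$. Hence $\sqrt{d_id_j}\le1/(\vartheta\eps)$ on every edge of $H$. Finally, $\lambda(H)\le\max_{\{i,j\}\in H}\sqrt{d_id_j}$ \citep{bz}, as one sees by summing $2a_ia_j\le\sqrt{d_id_j}\,(a_i^2/d_i+a_j^2/d_j)$ over the edges for a unit vector $a$.
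\end{proof}

\begin{proof}[Proof (Corollary \ref{cor:balanced})]
\textbf{(i)} We have $\ell_J\le BL/N_{|J|}$, and in particular $\ell_{\{i\}}\le\frac1{2m}$. For $\eps=(bB^m)^\beta\eps_L$, each of the $b$ terms of $\pi_e$ is at most $1/b$. So $(x,\omega)$ is an $\eps$-packing with $\Omega=L$ and $D\le64$. Apply Proposition \ref{prop:vote}.

\textbf{(ii)} It suffices to take $d=1$. Let $k$ and $j_1,\dots,j_l$ attain the maximum in $\eps_L$. Choose rational numbers
\[
\mu_a\in\left[\frac L{8mN_{j_a}},\frac L{4mN_{j_a}}\right],\qquad a\in[l].
\]
Since $N_j\ge N_1/m\ge L$, we have $\mu_a\le\frac14$. Choose an integer $Q\ge2\max_jN_j$ such that every $\mu_aQ$ is an integer. Let $X_i=(U_i^1,\dots,U_i^l)$ be i.i.d. and uniform on $(\mathbb Z/Q\mathbb Z)^l$.

Fix $a$. The sums $\sum_{i\in J}U_i^a$, over $J\in\partial G$ with $|J|=j_a$, take at most $N_{j_a}$ values. An independent uniformly random set of $\mu_aQ$ residues avoids all of them with probability at least $(1-2\mu_a)^{N_{j_a}}\ge\exp(-L/m)$. By averaging, some fixed set $R_a$ of that size avoids them with at least this probability over the data.

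Put $w_a=\mu_a/(1-\mu_a)$. Let $\xi_J^a=-1/w_a$ if $\sum_{i\in J}U_i^a\in R_a$, and $\xi_J^a=1$ otherwise. This variable has type $w_a$. Define
\[
h^\pm(X_e)=\pm r\Big(1-\operatorname*{avg}_{J_1,\dots,J_l}\prod_{a=1}^l\xi^a_{J_a}\Big),\qquad r=2^{-m}\zeta_k\prod_{a=1}^lw_a^\beta\ge\frac{\eps_L}{(16m)^m},
\]
where the average is over disjoint sets $J_a\subseteq e$ with $|J_a|=j_a$. These kernels are symmetric and have means $\pm r$. As in Appendix \ref{app:flat}, the centered conditional expectation given $X_A$ vanishes if $|A|<k$. Otherwise, by Eqn.~\eqref{eq:type}, its $L^p$ norm is at most $\zeta_k\le\zeta_{|A|}$. The $l$ coordinates are independent, so all observations vanish with probability at least $\exp(-L)$. Apply Lemma \ref{lem:twopoint}.
\end{proof}

\section{Proof of Proposition \ref{prop:blind}}
Put $T=\sqrt{n/2}$. Let $\mathcal E$ be the event that exactly $n-1$ kernel values equal $T$ and all others are zero. We construct two degenerate kernels with variance at most one, whose means are $0$ and $\sqrt{2/n}$, and under each of which $\P(\mathcal E)\ge1/(12n)$. Lemma \ref{lem:twopoint}, applied to the multiset of kernel values, then proves the claim.

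\textbf{(i) The non-zero values form a star}: Let $X=(\xi,\chi)$ have independent coordinates. Here $\xi$ has type $1/n$, so $\E\xi^2=n$, and $\chi$ equals $1$ and $-1$ with probability $1/(2n^2)$ each and is zero otherwise. Put $h(X,X')=T(\chi\xi'+\xi\chi')$. This kernel is degenerate, with mean zero and variance $2T^2/n=1$. The event $\mathcal E$ occurs if all $\xi_i$ equal $1$, one $\chi_i$ equals $1$, and the other $\chi_i$ vanish. This has probability
\[
\Big(1+\frac1n\Big)^{-n}\cdot\frac1{2n}\Big(1-\frac1{n^2}\Big)^{n-1}\ge\frac1{12n}.
\]

\textbf{(ii) The non-zero values are scattered}: Let $Q$ be a multiple of $n$, let $X$ be uniform on $\mathbb Z/Q\mathbb Z$, and let $R$ be a set of $2Q/n$ residues. Put $h(X,X')=T\one\{X+X'\in R\}$. Its conditional mean given $X$ is $2T/n=\sqrt{2/n}$, and its variance is at most $2T^2/n=1$.

Choose $R$ uniformly at random and let $Q\to\infty$. The sums $X_i+X_j$ with $i<j$ are distinct with probability tending to one. So the number of non-zero values converges in law to a binomial variable with parameters $\binom n2$ and $2/n$. This variable has mean and mode $n-1$, and variance at most $n$. By Chebyshev's inequality, it puts mass at least $\frac34$ on at most $5\sqrt n$ integers. Its mode therefore has probability at least $3/(20\sqrt n)>1/(12n)$. By averaging, some fixed $Q$ and $R$ give $\P(\mathcal E)\ge1/(12n)$.\hfill$\square$

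\end{document}
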